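\documentclass[]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\scst}{\scriptscriptstyle}
\newcommand{\cMXZ}{\mathcal{M}_{\scst X}^{\scst Z}}
\newcommand{\dZ}{d^{\scst Z}}
\newcommand{\DO}{D_{\scst O}}
\newcommand{\Di}{D_{\infty}}
\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\MST}{MST}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Realizing Persistence Matching Diagrams via Steiner Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence matching diagram measures how well a subset represents the clusters of a dataset.
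We ask which diagrams can occur.
Specifically, we prove one inequality at each scale between the matched and the unmatched points, and we show that these inequalities are nearly sufficient: a diagram that satisfies them is realized after moving its matched points horizontally by at most $5/2$ times the length of the longest unmatched interval.
The constant $5/2$ is optimal, and deciding exact realizability is strongly NP-complete.
Also, we obtain a sharp inequality for datasets in each Euclidean space.
In particular, in the plane, the total persistence of the 0-dimensional kernel is at most twice that of the cokernel.
\end{abstract}
\end{frontmatter}


\section{Introduction}

Machine learning models are usually trained on a part of the available data, so it is useful to know what is lost in passing from a dataset $Z$ to a subset $X$.
Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz~\cite{quality} proposed to measure this loss with the persistence matching diagram $D(X,Z)$, which is built on the block functions from~\cite{matchings}.
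The diagram has two parts.
A point $(a,b)$ of $\DO$ records a merge of clusters that takes place at scale $a$ in $X$ and already at scale $b\leq a$ in $Z$.
A point $(\infty,c)$ of $\Di$ records a cluster of $Z$ that has no points from $X$ and survives until scale $c$.
A subset is considered good when $\DO$ is near the diagonal and $\Di$ is near $(\infty,0)$.

To interpret an invariant, one needs to know which values it can take.
For 0-dimensional barcodes there is nothing to ask, since any list of positive lengths is the list of gaps of a subset of the line.
Inverse problems in persistence have thus mostly concerned fibers and injectivity; see, for example,~\cite{inverse,fibers}.
The situation changes for matching diagrams, because the points of $Z\setminus X$ that bring a merge forward also leave a trace in $\Di$.
Hence, the two quality criteria are not independent.

Regarding earlier results, the matching diagram is stable, and it encodes the barcodes of the kernel, image and cokernel~\cite{kernels} of the morphism induced by the inclusion~\cite{stability}.
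Exact sequences give linear identities between the total persistences of such barcodes~\cite{chromatic}, and the difference between those of the domain and the image is used as a statistic, the total mixup, in~\cite{mixup}.
The closest work to ours is~\cite{mstratio}, where the Steiner ratio is used to compare the total lengths of the minimum spanning trees of a planar set and of its subsets.
Besides, the sum of the heights in $\Di$ is known in the theory of Steiner trees as the \emph{loss}~\cite{karpinski,robins}.
As far as we know, the set of matching diagrams has not been described before.

In this paper, we describe that set up to an optimal error.
We prove that every matching diagram satisfies, for all $t\geq 0$,
\[
\sum_{\substack{(a,b)\in\DO\\ b\leq t}}\max\Big\{\frac a2-b,\,0\Big\}
\;+\max_{\substack{(a,b)\in\DO\\ b\leq t}}\min\Big\{\frac a2,\,a-b\Big\}
\;\leq\sum_{\substack{(\infty,c)\in\Di\\ c\leq t}}c\,.
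\]
These inequalities refine the classical bound of $2$ between the lengths of minimum spanning trees and Steiner trees~\cite{gilbert,kou}, on which their proof relies.
Our main result is the converse.
If a diagram satisfies the inequalities and $\eta$ is the largest height in $\Di$, then it becomes a matching diagram after decreasing each finite $a$ by at most $\frac52\eta$, with all the values $b$ and $c$ kept fixed.
No constant smaller than $\frac52$ has this property.
In addition, we show that recognizing matching diagrams exactly is strongly NP-complete.
We also prove a further inequality for datasets in $\R^d$, with the best constant for each $d$.

We recall matching diagrams in Section~\ref{sec:matchings}, where we explain how to read them from a minimum spanning tree.
Section~\ref{sec:realized} contains the results for general metric spaces, and Section~\ref{sec:euclidean} those for Euclidean datasets.
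The procedure that realizes a given diagram is described in Section~\ref{sec:procedure}.
Conclusions and open questions are collected in Section~\ref{sec:future}, and the optimality of $\frac52$ is proven in~\ref{sec:proofs}.


\section{Matching diagrams induced by inclusion maps}\label{sec:matchings}

Throughout this text, $Z$ is a finite metric space with metric $\dZ$, and $X\subseteq Z$ has $m+1\geq1$ points.
Coefficients are taken in $\Z_2$.
The total length of a weighted graph $G$ is denoted by $|G|$, and $\MST(Y)$ is a minimum spanning tree of $Y$.
Maxima over the empty set are $0$.

\subsection{Background}

The graph $\VR_r(Z)$ has vertex set $Z$ and an edge for each pair of points at distance at most $r$.
Its components are those of the forest formed by the edges of $\MST(Z)$ of length at most $r$.
Thus, the finite intervals in the barcode of the 0-dimensional persistent homology $\PH_0(Z)$ are the intervals $[0,b)$, where $b$ ranges over the edge lengths of $\MST(Z)$.

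Let $W$ be the $m$-dimensional space spanned by the formal sums $x+y$ with $x,y\in X$.
We consider two increasing families of subspaces of $W$,
\begin{align*}
K_a&=\big\langle\, x+y \;\big|\; x,y\in X \mbox{ lie in one component of } \VR_a(X)\,\big\rangle,\\
L_b&=\big\langle\, x+y \;\big|\; x,y\in X \mbox{ lie in one component of } \VR_b(Z)\,\big\rangle,
\end{align*}
and we write $K_a^-=\bigcup_{r<a}K_r$ and $L_b^-=\bigcup_{r<b}L_r$.
In this notation, the block function from~\cite{quality} is
\begin{equation}\label{eq:block}
\cMXZ(a,b)=\dim\bigg(\frac{K_a\cap L_b}{K_a^-\cap L_b+K_a\cap L_b^-}\bigg).
\end{equation}
It vanishes for $a<b$, since $K_a\subseteq L_a$.

The \emph{matching diagram} is the multiset $D(X,Z)=\DO\sqcup\Di$.
Here $\DO$ contains $(a,b)$ with multiplicity $\cMXZ(a,b)$.
The multiplicity of $(\infty,c)$ in $\Di$ is the number of edges of length $c$ in $\MST(Z)$ minus $\sum_a\cMXZ(a,c)$.
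So, the second coordinates of the points of $D(X,Z)$ are exactly the edge lengths of $\MST(Z)$.
The kernel of $\PH_0(X)\to\PH_0(Z)$ has the intervals $[b,a)$, and its cokernel has the intervals $[0,c)$; see~\cite{stability}.

We say that a basis $v_1,\dots,v_m$ of $W$ is \emph{graded}, with values $b_1\leq\dots\leq b_m$, if $L_b=\langle v_i\mid b_i\leq b\rangle$ for all $b$.
In this case, we set $W_i=\langle v_1,\dots,v_i\rangle$ and
\begin{equation}\label{eq:ai}
a_i=\min\{\,a\mid v_i\in K_a+W_{i-1}\,\}.
\end{equation}

\begin{proposition}\label{prop:basis}
Given a graded basis, $\DO$ consists of the points $(a_i,b_i)$ for $1\leq i\leq m$.
Besides, for $S\subseteq\{1,\dots,m\}$ and $W_S=\langle v_i\mid i\in S\rangle$,
\[
\dim(K_a\cap W_S)\leq\#\{i\in S\mid a_i\leq a\},
\]
with equality if $S=\{1,\dots,j\}$.
\end{proposition}

\begin{proof}
The dimension of $K_a\cap W_S$ is the number of indices that occur as the last nonzero coordinate of one of its vectors.
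Such an index $i$ lies in $S$ and has $a_i\leq a$.
If $S=\{1,\dots,j\}$, every index with these two properties occurs.
In particular, $\dim(K_a\cap L_b)=\#\{i\mid a_i\leq a,\ b_i\leq b\}$.
The two summands in the denominator of~(\ref{eq:block}) intersect in $K_a^-\cap L_b^-$, so inclusion--exclusion gives $\cMXZ(a,b)=\#\{i\mid a_i=a,\ b_i=b\}$.
\qed
\end{proof}

\subsection{From minimum spanning trees to matching diagrams: links and fillers}\label{subsec:links}

We insert the edges of $\MST(Z)$ one at a time by non-decreasing length.
An edge is a \emph{link} if both components that it joins meet $X$, and it is a \emph{filler} otherwise.
There are $m$ links $e_1,\dots,e_m$, in order of insertion, with lengths $b_1\leq\dots\leq b_m$.

For each $i$, choose a point of $X$ in each of the two components joined by $e_i$, and let $v_i$ be their sum.
This is a graded basis with values $b_i$, and neither $W_i$ nor $a_i$ depends on the choice.
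Hence, the links give the points of $\DO$, and the heights in $\Di$ are the lengths of the fillers.

By induction on the insertions, a component that misses $X$ consists of fillers, and in a component that meets $X$ every vertex is joined by already inserted fillers to exactly one point of $X$.
We call that point the \emph{root} of the vertex.

\begin{example}\label{ex:star}
Let $Z$ be the vertex set of a star with three legs, with the path metric, and let $X$ be the set of leaves.
Suppose that each leg has an inner edge of length $1$ and an outer edge of length $2$.
The inner edges and the first outer edge are fillers, and the other two edges are links.
Thus, $\DO$ has two copies of $(6,2)$, and the heights in $\Di$ are $1,1,1,2$.
\end{example}

The following result allows us to isolate any chosen set of points of $\DO$.

\begin{proposition}\label{prop:subforest}
Let $S\subseteq\{i\mid b_i\leq t\}$, and let $G$ be the forest on $Z$ formed by the links $e_i$ with $i\in S$ and the fillers of length at most $t$.
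Let $X_1,X_2,\dots$ be the parts into which the components of $G$ divide $X$.
Then the edges of the trees $\MST(X_k)$, taken together, can be indexed by $S$ so that the edge with index $i$ has length at least $a_i$.
\end{proposition}

\begin{proof}
Take $v_i$ to be the sum of the roots of the endpoints of $e_i$.
For $i\in S$, these two roots are connected in $G$.
Conversely, the root does not change along a filler, so $x+y\in W_S$ whenever $x,y\in X$ are connected in $G$.
It follows that the sums $x+y$, for $[x,y]$ an edge of some $\MST(X_k)$, form a basis of $W_S$.
Those coming from edges of length at most $a$ lie in $K_a$.
By Proposition~\ref{prop:basis}, there are at most $\#\{i\in S\mid a_i\leq a\}$ of them.
As this holds for all $a$, it is enough to pair the two lists in increasing order.
\qed
\end{proof}


\section{Diagrams that are realized by subsets}\label{sec:realized}

In this section, we start from a multiset and ask for the metric spaces.
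A \emph{diagram} $D=\DO\sqcup\Di$ consists of points $(a_i,b_i)$, with $0<b_i\leq a_i<\infty$ and $b_1\leq\dots\leq b_m$, and of finitely many points $(\infty,c_j)$ with $c_j>0$.
It is \emph{realizable} if $D=D(X,Z)$ for some pair $X\subseteq Z$.
We write
\[
C(t)=\sum_{c_j\leq t}c_j\,,\qquad
\eta=\max_j c_j\,,\qquad
\eta_i=\max\{c_j\mid c_j\leq b_i\}.
\]
The number $\eta$ is the one denoted by $\eta_f$ in~\cite{quality}.

\subsection{Inequalities between $\DO$ and $\Di$}

We split the difference $a_i-b_i$ as $g_i+h_i$, where
\[
g_i=\max\{a_i/2-b_i,\,0\}\qquad\mbox{and}\qquad h_i=\min\{a_i/2,\,a_i-b_i\}.
\]
Intuitively, the point $(a_i,b_i)$ needs a length $a_i-b_i$ of fillers, of which $h_i$ can be shared with other points and $g_i$ cannot.
We say that $D$ is \emph{admissible} if
\[
\Phi(t):=\sum_{b_i\leq t}g_i+\max_{b_i\leq t}h_i\;\leq\;C(t)\qquad\mbox{for all } t\geq0.
\]
Notice that it is enough to check the values $t=b_1,\dots,b_m$.

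We use the classical doubling argument~\cite{gilbert,kou}.
Suppose that a tree $G$ with vertices in $Z$ contains a set $Y$ of at least two points.
Walking around $G$ gives a closed tour of $Y$ of length at most $2|G|$.
Deleting the longest step of the tour leaves a spanning tree of $Y$, and that step is at least as long as every edge of $\MST(Y)$.
Therefore,
\begin{equation}\label{eq:doubling}
|\MST(Y)|+\max_{e\in\MST(Y)}|e|\;\leq\;2|G|.
\end{equation}

\begin{theorem}\label{thm:necessary}
Every realizable diagram is admissible.
\end{theorem}

\begin{proof}
Let $t\geq b_1$, and let $j$ maximize $h_j$ among the indices with $b_j\leq t$.
Set $S=\{j\}\cup\{i\mid b_i\leq t,\ g_i>0\}$, and consider the forest $G$ from Proposition~\ref{prop:subforest}.
Adding~(\ref{eq:doubling}) over the components of $G$ with at least two points from $X$, we obtain
\[
a_j+\sum_{i\in S}a_i\;\leq\;2|G|\;=\;2\sum_{i\in S}b_i+2C(t).
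\]
That is, $C(t)\geq(a_j-b_j)+\sum_{i\in S\setminus\{j\}}g_i=\Phi(t)$.
\qed
\end{proof}

\begin{example}\label{ex:tight}
In Example~\ref{ex:star}, we have $g_i=1$, $h_i=3$ and $\Phi(2)=5=C(2)$.
So, a third copy of $(6,2)$ cannot be added without changing $\Di$.
On the other hand, the leaves of a star with $q\geq2$ unit edges give $q-1$ copies of $(2,1)$ and the single point $(\infty,1)$.
Here $g_i=0$ and $\Phi(1)=1=C(1)$ for all $q$.
\end{example}

\subsection{From admissible diagrams to realizable diagrams}

The next two results say that admissibility is the only obstruction, apart from a rounding error that we determine exactly.
The first is proven in Section~\ref{sec:procedure} and the second in~\ref{sec:proofs}.

\begin{theorem}\label{thm:sufficient}
Let $D$ be admissible.
Then the diagram obtained from $D$ by replacing each $a_i$ with $\max\{b_i,\,a_i-\frac52\eta_i\}$ is realizable.
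\end{theorem}

\begin{theorem}\label{thm:optimal}
For every $\lambda<\frac52$, there is an admissible diagram that does not become realizable under any replacement of the values $a_i$ by values $a_i'\geq a_i-\lambda\eta$.
\end{theorem}

Observe that the error in Theorem~\ref{thm:sufficient} does not grow with the number of points or with the size of the $a_i$.
As a consequence, we find how much cokernel is forced by a given $\DO$.

\begin{proposition}
Fix $\DO\neq\emptyset$.
The infimum of $\sum_jc_j$ over the realizable diagrams $\DO\sqcup\Di$ is $\sum_ig_i+\max_ih_i$.
\end{proposition}

\begin{proof}
The lower bound is Theorem~\ref{thm:necessary}.
Given $0<\varepsilon\leq b_1$, increase every $a_i$ by $\frac52\varepsilon$, and let $\Di$ consist of the least number of copies of $(\infty,\varepsilon)$ that makes the result admissible.
By Theorem~\ref{thm:sufficient}, $\DO\sqcup\Di$ is realizable.
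As $\varepsilon\to0$, the sum of the heights in $\Di$ tends to the stated value.
\qed
\end{proof}

\subsection{Exact realization}

We write $D'\preceq D$ if the diagram $D'$ is obtained from $D$ by replacing each $a_i$ with some $a_i'\in[b_i,a_i]$.
A \emph{tree diagram} is a diagram $D(X,Z)$ where $Z$ is the vertex set of a tree $T$ with positive edge lengths, endowed with the path metric.
In this case, $\MST(Z)=T$.

\begin{proposition}\label{prop:trees}
A diagram $D'$ is realizable if and only if $D'\preceq D$ for some tree diagram $D$.
\end{proposition}

\begin{proof}
First, let $D'=D(X,Z)$, and replace $\dZ$ with the path metric of $\MST(Z)$.
Links and fillers do not change.
Distances do not decrease, so the spaces $K_a$ can only shrink and, by~(\ref{eq:ai}), the values $a_i$ can only grow.

Conversely, let $D$ come from a tree $T$.
We claim that the vector $v_i=x_i+y_i$ from Subsection~\ref{subsec:links} can be chosen in $K_{a_i}$.
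Fix $i$, and call \emph{pieces} the components present just before $e_i$ is inserted.
For a component $Q$ of $\VR_{a_i}(X)$, let $\widehat Q$ be the smallest subtree of $T$ containing $Q$.
Each vertex of $\widehat Q$ lies on a path of length at most $a_i$ with ends in $Q$, so it is within $a_i/2$ of $Q$.
Hence, the subtrees $\widehat Q$ are pairwise disjoint.

Since $v_i\in K_{a_i}+W_{i-1}$, there is a chain $Y_0,Q_1,Y_1,\dots,Q_k,Y_k$ of pieces $Y_j$ and components $Q_j$ in which consecutive terms intersect and $Y_0,Y_k$ are the pieces joined by $e_i$.
We take a shortest chain, so that no piece or component is repeated.
Now contract each piece to a vertex.
In the resulting tree, the image of $\widehat Q_j$ contains a nontrivial path from $Y_{j-1}$ to $Y_j$, and these $k$ paths share no edges.
A walk in a tree that repeats no edge is a path, so together they form the single edge $e_i$.
Thus $k=1$, and we choose $x_i$ and $y_i$ in $Q_1$.
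This proves the claim.
Comparing dimensions with Proposition~\ref{prop:basis}, we get $K_a=\langle v_i\mid a_i\leq a\rangle$ for all $a$.

Next, add to $T$ an edge $[x_i,y_i]$ of length $a_i'$ for each $i$, and give $Z$ the shortest path metric of this graph.
As $a_i'\geq b_i$, the components of $\VR_r(Z)$ are unchanged for all $r$.
A path of length at most $a$ between two points of $X$ splits into new edges with $a_i'\leq a$ and paths of $T$ of length at most $a$ with ends in $X$.
So, the new space $K_a$ is $\langle v_i\mid a_i'\leq a\rangle$, and the new diagram is $D'$.
\qed
\end{proof}

\begin{example}
Three copies of $(3,1)$ and three copies of $(\infty,1)$ form an admissible diagram.
If it were realizable, there would be a tree with unit edges and seven vertices, four of them at mutual distance at least $3$.
This is impossible, since each of these four needs a neighbor of its own.
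\end{example}

\begin{theorem}\label{thm:np}
Deciding whether a diagram, given as a list of points whose finite coordinates are integers, is realizable is strongly NP-complete.
This holds even if all the points of $\DO$ coincide.
\end{theorem}

\begin{proof}
The tree from Proposition~\ref{prop:trees}, with the set $X$ marked, is a certificate.
Its edge lengths are part of the input, and its diagram is computed in polynomial time from~(\ref{eq:ai}).

For hardness, we use the strongly NP-complete problem \textsc{3-Partition}~\cite{garey}: given integers $w_1,\dots,w_{3q}$ in $(B/4,B/2)$ with sum $qB$, decide whether they can be split into $q$ groups of sum $B$.
We assume $q\geq3$ and set $b=B+1$ and $a=2(B+b)$.
Let $\DO$ consist of $q-1$ copies of $(a,b)$, and let the heights in $\Di$ be $w_1,\dots,w_{3q}$ and $b$.
Given a splitting, this diagram is realized by the leaves of a star with $q$ legs, each made of one group followed by an outer edge of length $b$.

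Conversely, suppose that the diagram is realizable.
By Proposition~\ref{prop:trees}, there is a tree $T$ whose edge lengths are the $w_j$ and $q$ copies of $b$, with $q$ vertices at mutual distance at least $a$.
We regard the edges of $T$ as segments.
From each of these $q$ vertices starts an arc of length $a/2$, and two such arcs can meet only at their far ends.
Since $|T|=qa/2$, the arcs cover $T$.
As $T$ is connected, all the far ends coincide, in a point that is a vertex because $q\geq3$.
Each arc has length $B+b<2b$, so it contains at most one edge of length $b$, and hence exactly one.
Its other edges add up to $B$.
\qed
\end{proof}


\section{Application to Euclidean datasets}\label{sec:euclidean}

Example~\ref{ex:tight} shows that, in general, $\sum_i(a_i-b_i)$ is not bounded by any multiple of $\sum_jc_j$.
In this section, we show that it is so bounded in $\R^d$, and we find the best constant.
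Let
\[
\Lambda_d=\max\big\{\,\|u_1+\dots+u_k\|\,\big\},
\]
where the maximum is over all families of unit vectors in $\R^d$ with pairwise angles of at least $60^\circ$.
It is at most the kissing number of $\R^d$.

\begin{remark}
We have $\Lambda_1=1$ and $\Lambda_2=2$.
For the latter, measure angles from the direction of the sum.
At most three of the vectors have a positive cosine.
If there are three and the middle one has angle $\theta$, their cosines add up to at most $\cos(\theta-60^\circ)+\cos\theta+\cos(\theta+60^\circ)=2\cos\theta$.
The angles $0^\circ,\pm60^\circ$ attain $2$.
\end{remark}

The proof below contracts the fillers one at a time.
Contracting them is an idea of Robins and Zelikovsky~\cite{robins}, and the $60^\circ$ property of minimum spanning trees is classical~\cite{gilbert}.

\begin{theorem}\label{thm:euclidean}
If $X\subseteq Z\subset\R^d$, then
\[
\sum_{b_i\leq t}(a_i-b_i)\;\leq\;\Lambda_d\,C(t)\qquad\mbox{for all } t\geq0.
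\]
For every $d$, the constant $\Lambda_d$ is optimal.
\end{theorem}

\begin{proof}
Given disjoint nonempty finite sets $Y_0,\dots,Y_r\subset\R^d$, let $\mu(Y_0,\dots,Y_r)$ be the least total length of $r$ segments with endpoints in these sets that form a spanning tree on the indices $0,\dots,r$.
We claim that $\psi(z)=\mu(Y_0\cup\{z\},Y_1,\dots,Y_r)$ is $\Lambda_d$-Lipschitz.

Indeed, $\psi$ is the minimum of finitely many functions $z\mapsto\mathrm{const}+\sum_{y\in N}\|z-y\|$, where the points of $N$ lie in different sets among $Y_1,\dots,Y_r$.
This defines $\psi$ continuously on all of $\R^d$.
Let $z$ be outside the sets $Y_k$, and consider a function that attains the minimum at $z$.
If $y,y'\in N$ formed an angle smaller than $60^\circ$ at $z$, then replacing the longer of $[z,y]$ and $[z,y']$ with $[y,y']$ would give a shorter spanning tree.
So, the gradient of that function at $z$ has norm at most $\Lambda_d$.
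Hence, along any segment, the one-sided derivatives of $\psi$ are bounded by $\Lambda_d$ outside a finite set, and the claim follows.
Since $\psi(y)=\mu(Y_0,\dots,Y_r)$ for $y\in Y_0$, adding to one of the sets a point at distance $c$ from one of its elements decreases $\mu$ by at most $\Lambda_dc$.

Now apply Proposition~\ref{prop:subforest} to $S=\{i\mid b_i\leq t\}$, and consider the component of $G$ that contains $X_k$.
We start from the singletons of $X_k$, for which $\mu=|\MST(X_k)|$.
Then we add each remaining vertex of the component to the set of its root, advancing along one filler at a time.
At the end, the links of the component form a spanning tree on these sets.
Thus, $|\MST(X_k)|$ is at most the length of these links plus $\Lambda_d$ times the length of the fillers of the component.
Adding over $k$, we obtain $\sum_{i\in S}a_i\leq\sum_{i\in S}b_i+\Lambda_dC(t)$.

For optimality, let $u_1,\dots,u_k$ attain $\Lambda_d$, and let $u$ be the unit vector in the direction of their sum.
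Take $X=\{0,u_1,\dots,u_k\}$ and $Z=X\cup\{\varepsilon u\}$ for a small $\varepsilon>0$.
The only filler has length $\varepsilon$, and $\sum_ia_i=|\MST(X)|=k$.
Comparing $\MST(Z)$ with the star centered at $\varepsilon u$ gives $\sum_ib_i\leq\sum_i\|u_i-\varepsilon u\|=k-\Lambda_d\varepsilon+O(\varepsilon^2)$.
\qed
\end{proof}

In particular, for planar data, the total persistence of the kernel, which is the 0-dimensional total mixup from~\cite{mixup}, is at most twice that of the cokernel.
Also, unlike the two barcodes taken separately, the matching diagram gives a lower bound for the ambient dimension.
For example, the diagram of the star with $q$ unit edges from Example~\ref{ex:tight} requires $\Lambda_d\geq q-1$.

Up to the factor $\Lambda_d$ and a rounding error, there is no other obstruction.
To see this, we regard the numbers $c_j$ as a stock of edges, each of which can be used once.
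Suppose that the unused edges with $c_j\leq b_i$ have total length at least $w\geq0$.
To \emph{draw $w$ at step $i$} is to take a maximal collection of them with total length at most $w$.
By maximality, this total lies in $[w-\eta_i,w]$.

\begin{proposition}
Suppose that a diagram satisfies $\sum_{b_i\leq t}(a_i-b_i)\leq C(t)$ for all $t$.
Then it is realized by a pair $X\subseteq Z\subset\R$ after replacing each $a_i$ with some $a_i'\in[a_i-\eta_i,a_i]$.
\end{proposition}

\begin{proof}
Set $x_0=0$.
For $i=1,\dots,m$, draw $a_i-b_i$, which is possible by hypothesis.
Lay these edges and one of length $b_i$ to the right of $x_{i-1}$, ending at a point $x_i$.
Finally, lay the unused edges to the left of $x_0$.
Let $Z$ be the set of all endpoints and $X=\{x_0,\dots,x_m\}$, and let $a_i'$ be the distance from $x_{i-1}$ to $x_i$.
The formal sums $v_i=x_{i-1}+x_i$ satisfy $L_b=\langle v_i\mid b_i\leq b\rangle$ and $K_a=\langle v_i\mid a_i'\leq a\rangle$.
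\qed
\end{proof}


\section{A tree computation procedure for admissible diagrams}\label{sec:procedure}

In this section, we prove Theorem~\ref{thm:sufficient}.
We fix an admissible diagram $D$ and build a tree from the stock of edges $c_j$.

\subsection{Outline of the procedure}

We start with the tree $T_0=\{x_0\}$.
At step $i=1,\dots,m$, we obtain $T_i$ by attaching a path $P_i$ to a vertex of $T_{i-1}$.
This path consists of edges drawn at step $i$, followed by an additional edge of length $b_i$ that ends at a new point $x_i$.

Each vertex receives a \emph{height} $\varphi\geq0$, which does not change in later steps.
Also, one vertex of $T_i$ is \emph{marked}, and its height is denoted by $\tau_i$.
We maintain the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{inv:lip} The points $x_0,\dots,x_i$ have height $0$, and the heights of the endpoints of an edge differ by at most its length.
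\item\label{inv:dense} For each $r\geq b_i$, some vertex has height in $\big[\min\{r-\eta_i/2,\tau_i\},\,r\big]$.
\item\label{inv:budget} We have $\tau_i\leq\max_{k\leq i}h_k$, and the edges drawn so far have total length at most $\tau_i+\sum_{k\leq i}g_k$.
\item\label{inv:ridge} If $i\geq1$, some edge $e=[u,v]$ of $P_i$ satisfies $\varphi(u)+|e|+\varphi(v)\geq a_i-\frac52\eta_i$.
\end{enumerate}
They hold for $i=0$, with $x_0$ marked and $b_0=\eta_0=0$.
After step $m$, we attach the unused edges to $x_0$ as pendant edges, with new endpoints of height $0$.
Let $Z$ be the vertex set of the resulting tree and $X=\{x_0,\dots,x_m\}$.

\begin{proposition}\label{prop:output}
The tree diagram $D(X,Z)$ is obtained from $D$ by replacing each $a_i$ with a value that is at least $\max\{b_i,\,a_i-\frac52\eta_i\}$.
\end{proposition}

\begin{proof}
All edges of $T_i$ have length at most $b_i$, and the path from $x_i$ to any $x_k$ with $k<i$ starts with an edge of length $b_i$.
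Hence, the vectors $v_i=x_0+x_i$ form a graded basis with values $b_i$.
The remaining edge lengths are the $c_j$, so $\Di$ is as required.

Now, the edge $e$ from~\ref{inv:ridge} separates $x_i$ from $x_0,\dots,x_{i-1}$.
By~\ref{inv:lip}, any two points of $X$ separated by $e$ are at distance at least $a_i-\frac52\eta_i$.
Consider the linear form that counts modulo $2$ the points on the same side of $e$ as $x_i$.
It vanishes on $K_a+W_{i-1}$ for $a<a_i-\frac52\eta_i$, but not on $v_i$.
We conclude by Proposition~\ref{prop:basis}, recalling that every point $(a,b)$ of a matching diagram has $a\geq b$.
\qed
\end{proof}

Theorem~\ref{thm:sufficient} follows from Propositions~\ref{prop:output} and~\ref{prop:trees}, once we explain how to perform a step.

\subsection{Computation of the path $P_i$}

We abbreviate $\tau=\tau_{i-1}$.
By admissibility and~\ref{inv:budget}, the unused edges with $c_j\leq b_i$ have total length at least
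\[
g_i+\max_{k\leq i}h_k-\tau\;\geq\;\max\{g_i,\ a_i-b_i-\tau\}.
\]
This justifies the draws below.
We also use that $b_i$ and $\eta_i$ do not decrease with $i$.

\medskip\noindent
{\bf Case 1: $\tau\geq h_i-\frac32\eta_i$.}
We draw $g_i$, so that the length $\ell\geq b_i$ of $P_i$ satisfies
\[
\ell\;\geq\; b_i+g_i-\eta_i\;\geq\; a_i/2-\eta_i.
\]
By~\ref{inv:dense}, some vertex $p$ has a height $s$ with $\min\{\ell-\eta_i/2,\tau\}\leq s\leq\ell$.
We attach $P_i$ at $p$ and give each of its vertices $z$ the height $\min\{s+\dZ(p,z),\ \dZ(z,x_i)\}$.
This agrees with the height of $p$, because $s\leq\ell$.
The marked vertex stays the same, and~\ref{inv:lip}--\ref{inv:budget} are preserved.

The minimum is attained by its first term at $p$ and by its second term at $x_i$.
At an edge where we pass from one to the other, the sum in~\ref{inv:ridge} equals
\[
s+\ell\;\geq\;\min\{2\ell-\eta_i/2,\ \ell+\tau\}\;\geq\; a_i-\tfrac52\eta_i\,,
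\]
where we used $b_i+g_i+h_i=a_i$.

\medskip\noindent
{\bf Case 2: $\tau<h_i-\frac32\eta_i$.}
Here we need to create greater heights.
Although edges may have length $\eta_i$, we keep the heights $\eta_i/2$ apart by staggering the two sides of $P_i$.
We draw $a_i-b_i-\tau-\eta_i$, which is positive.
The total length $w$ that is drawn satisfies
\begin{equation}\label{eq:drawn}
a_i-2\eta_i\;\leq\;\tau+b_i+w\;\leq\; a_i-\eta_i.
\end{equation}
We grow $P_i$ as two strands.
The first starts at the marked vertex.
The second starts with the edge of length $b_i$, going from $x_i$ to a new vertex of height $b_i$.
Let $\alpha\leq\beta$ denote the current heights of the two tips.
We go through the drawn edges by non-increasing length.
An edge of length $c$ is appended to the lower tip (to either, in case of a tie), and the new tip receives the height
\[
\min\{\alpha+c,\ \beta+\eta_i/2\}.
\]
Notice that $\alpha$ and $\beta$ never decrease, and that $\beta$ grows by at most $\eta_i/2$ each time.
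Besides, $\beta-\alpha\leq\eta_i/2$ at all times after the first change of $\beta$.

We say that an edge is \emph{cut} if $\alpha+c>\beta+\eta_i/2$, and we claim that at most one edge is cut.
Just after a cut, $\beta-\alpha=\eta_i/2$, so that
\begin{equation}\label{eq:gap}
c-\eta_i/2\;\leq\;\beta-\alpha\;\leq\;\eta_i/2,
\end{equation}
where $c$ is the length of the last edge appended.
If~(\ref{eq:gap}) holds, then the next edge, of length $c'\leq c$, is not cut.
The new difference between the tips is $|c'-(\beta-\alpha)|$, which satisfies~(\ref{eq:gap}) with $c'$ in place of $c$.
This proves the claim.
A cut loses at most $\eta_i/2$ of height.
So, the final heights satisfy $\alpha+\beta=\tau+b_i+w-\theta$ for some $\theta\in[0,\eta_i/2]$, and~(\ref{eq:drawn}) gives
\begin{equation}\label{eq:tips}
a_i-\tfrac52\eta_i\;\leq\;\alpha+\beta\;\leq\; a_i-\eta_i-\theta.
\end{equation}

Since $a_i\geq2h_i>2\tau+3\eta_i$, we have $\beta>\tau$, so the higher tip is a new vertex.
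We identify it with the lower tip, which keeps its height and becomes the marked vertex.
This completes $P_i$, with $\tau_i=\alpha$.
Let us check the four properties.

Let $e$ be the last edge of the higher strand and $u$ its initial vertex.
Either $u=x_i$ or $u$ was once the lower tip, so $\varphi(u)\leq\alpha\leq\beta\leq\varphi(u)+|e|$.
This gives~\ref{inv:lip} for $e$, and it is clear for the other edges.
Together with~(\ref{eq:tips}), it also gives~\ref{inv:ridge}.

For~\ref{inv:dense}, let $r\geq b_i$.
If $r\geq\alpha$, we take the marked vertex, and if $r\leq\tau$, we use the previous step.
Otherwise, the height of the higher tip started at $\max\{\tau,b_i\}\leq r$ and ended above $r$.
So, it took a value in $[r-\eta_i/2,r]$, at a vertex that was not affected by the identification.

For~\ref{inv:budget}, the inequalities $\alpha+\beta\leq a_i$ and $\beta\geq\max\{\alpha,b_i\}$ give $\alpha\leq h_i$.
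It remains to see that $w\leq g_i+\alpha-\tau$, which is equivalent to
\[
\beta+\theta\;\leq\; b_i+g_i=\max\{a_i/2,\,b_i\}.
\]
If $\beta-\alpha\leq\eta_i/2$, then~(\ref{eq:tips}) gives $2\beta+2\theta\leq a_i-\eta_i/2+\theta\leq a_i$.
Otherwise, $\beta$ never changed, so $\theta=0$ and $\beta=\max\{\tau,b_i\}=b_i$.
This completes the proof of Theorem~\ref{thm:sufficient}.

\begin{example}
Let $D$ consist of $(10,1)$, $(8,1.5)$ and twelve copies of $(\infty,1)$.
Step~1 falls in Case~2 and draws eight edges.
With one way of breaking the tie, the heights along $P_1$ are
\[
0,\ 1,\ 1.5,\ 2.5,\ 3.5,\ 4,\ 3,\ 2,\ 1,\ 0.
\]
Step~2 falls in Case~1 and draws two edges, so $\ell=3.5$, and we may attach $P_2$ at the vertex of height $3.5$.
The distances between the points of $X$ are $9$, $7.5$ and $8.5$, and the finite points of the tree diagram are $(8.5,1)$ and $(7.5,1.5)$.
\end{example}

For rational input, both this procedure and the construction of the metric in Proposition~\ref{prop:trees} take polynomial time.


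\section{Conclusion and future works}\label{sec:future}

We have described the set of 0-dimensional persistence matching diagrams by the inequalities $\Phi(t)\leq C(t)$, up to a horizontal error of $\frac52\eta$ in which the constant is optimal.
Unless $\mathrm{P}=\mathrm{NP}$, no exact description can be checked in polynomial time.
For the assessment of subsets, this gives a quantitative relation between the two criteria from~\cite{quality}.
In a general metric space, $\Di$ bounds the total amount by which $\DO$ crosses the line $a=2b$.
In $\R^d$, it bounds the total distance from $\DO$ to the diagonal.

Several questions remain.
We have evaluated $\Lambda_d$ only for $d\leq2$.
Also, for $d\geq2$, our description of the Euclidean diagrams holds only up to the factor $\Lambda_d$, and a description with a purely additive error would have to account for the Steiner ratio of $\R^d$.
Finally, the diagrams that we use to approach $\frac52$ are very large, and it would be interesting to know the best constant for a given number of matched points.


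\appendix

\section{Proof of Theorem~\ref{thm:optimal}}\label{sec:proofs}

We build a diagram with so little slack that any tree that nearly realizes it consists essentially of one long path with legs attached.
The two halves of this path offer only two families of evenly spaced attachment points.
We then ask repeatedly for legs that fit neither family.

\subsection{The diagram}

Let $N\geq10$ be an integer such that $\lambda\leq\frac52-\frac6N$, and set
\[
\gamma=\frac1N,\qquad E=\frac52-5\gamma,\qquad m=(11N)^{10N^2},\qquad R=5m,\qquad \delta=\frac{\gamma}{2R}.
\]
For $1\leq k\leq10N^2$, the $k$-th \emph{block} is the set of indices $i$ with $(11N)^{k-1}<i\leq(11N)^k$.
We group the blocks into $10N$ \emph{rounds} of $N$ consecutive blocks.

Choose $1=b_1<b_2<\dots<b_m\leq1+\delta$ and integers $n_2,\dots,n_m$ such that:
\begin{itemize}
\item $n_ib_i\in\frac kN+\Z$ when $i$ is in the $k$-th block;
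\item the numbers $a_i=2(n_ib_i-\gamma)$ satisfy $a_2\geq10R$ and $a_{i}\geq a_{i-1}+10R$ for $i\geq3$.
\end{itemize}
To do so, confine the $b_i$ to disjoint intervals and choose each $n_i$ in turn large enough.
Finally, set $a_1=a_m+10R$ and
\[
M_i=a_1+\tfrac12(a_2+\dots+a_i).
\]
Then $\Phi(b_i)=M_i-(b_1+\dots+b_i)$.
For $i=1,\dots,m$ in turn, we add copies of $(\infty,b_i)$ until $C(b_i)\geq\Phi(b_i)$.
The resulting diagram is admissible, and $C(b_i)\leq\Phi(b_i)+2$.
Besides, $\eta\leq1+\delta$, so that $\lambda\eta\leq E$.

Suppose that the theorem fails for this diagram.
By Proposition~\ref{prop:trees}, there is a tree $T$ whose diagram has the same $\Di$ and has finite points $(a_i',b_i)$ with $a_i'\geq a_i-E$.
All its edge lengths belong to $\{b_1,\dots,b_m\}$, and its edges of length at most $b_i$ have total length at most $M_i+2$.

\subsection{The points of $X$ join one at a time}

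We show by induction that the points of $X$ can be numbered so that $L_{b_i}=\langle x_0+x_k\mid k\leq i\rangle$ for all $i$.
This is clear for $i=1$.
Assume it for $i$, and let $T_i$ be the smallest subtree containing $x_0,\dots,x_i$.
Its edges have length at most $b_i$.
Proposition~\ref{prop:subforest} for $S=\{1,\dots,i\}$ and $t=b_i$, together with~(\ref{eq:doubling}) for $T_i$, gives $2|T_i|\geq a_1'+\sum_{k\leq i}a_k'$.
Hence,
\begin{equation}\label{eq:slack}
-\tfrac54(i+1)\;\leq\;|T_i|-M_i\;\leq\;2.
\end{equation}
Notice that $2+\frac54(m+1)\leq R$.

Suppose that $i<m$ and that neither of the components joined by the link $e_{i+1}$ contains $T_i$.
Then there is a path through $e_{i+1}$ between two points of $X$ that is disjoint from $T_i$ and has edges of length at most $b_{i+1}$.
By~(\ref{eq:ai}), its length is at least $a_{i+1}'$.
Thus,
\[
a_{i+1}-E\;\leq\; M_{i+1}+2-|T_i|\;\leq\; a_{i+1}/2+R,
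\]
which contradicts $a_{i+1}\geq10R$.
This completes the induction.
In particular, (\ref{eq:slack}) holds for all $i$, and~(\ref{eq:ai}) gives
\begin{equation}\label{eq:far}
\dZ(x_i,x_k)\;\geq\; a_i-E\qquad\mbox{for all } k<i.
\end{equation}

\subsection{Every block has a short leg}

For $i\geq2$, the tree $T_i$ is obtained by attaching a path $P_i$, of length $\ell_i$, from a vertex $p_i$ of $T_{i-1}$ to $x_i$.
By~(\ref{eq:slack}), we have $|\ell_i-a_i/2|\leq R$.
Also by~(\ref{eq:slack}), the edges shorter than $b_i$ that lie outside $T_{i-1}$ have total length at most $R$.
So, at most $R$ edges of $P_i$ are shorter than $b_i$, each by at most $\delta$.
If $P_i$ has $\nu$ edges, it follows that $\nu b_i-\gamma/2\leq\ell_i\leq\nu b_i$.
According to whether $\nu\geq n_i$ or not, we obtain
\[
\ell_i\geq a_i/2+\gamma/2\qquad\mbox{or}\qquad\ell_i\leq n_ib_i-1.
\]
In the second case, we say that $i$ is \emph{short}.

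If a block $\{j+1,\dots,11Nj\}$ had no short index, then $|T_i|-M_i$ would grow by at least $(11N-1)j\gamma/2\geq5j$ from $i=j$ to $i=11Nj$.
However, (\ref{eq:slack}) allows at most $2+\frac54(j+1)<5j$.
So, every block has a short index.

\subsection{The attachment points}

Let $i\geq2$.
By~(\ref{eq:far}), we have $\dZ(p_i,x_k)\geq a_i/2-2R$ for all $k<i$.
On the other hand, for $2\leq k<i$, every vertex of $P_k$ is within $a_k/2+R\leq a_i/2-4R$ of $x_k$.
Therefore, $p_i$ lies on $T_1$, which is a path of unit edges from $x_0$ to $x_1$.
Let $x_{\sigma(i)}$, with $\sigma(i)\in\{0,1\}$, be an end of $T_1$ nearest to $p_i$.
The distance $s_i=\dZ(p_i,x_{\sigma(i)})$ is an integer.

Both $x_0$ and $x_1$ are within $\ell_i+|T_1|-s_i$ of $x_i$, so this number is at least $a_1'\geq a_1-E$.
As $|T_1|\leq a_1+2$, we get $s_i-\ell_i<5$.
It follows that $|s_i-a_i/2|\leq2R$, and so $s_i$ increases with $i$.
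For $\sigma\in\{0,1\}$, let
\[
\theta_i^\sigma=\max\big(\{0\}\cup\{s_k-\ell_k\mid 2\leq k\leq i,\ \sigma(k)=\sigma\}\big).
\]
These two sequences are non-decreasing and lie in $[0,5)$.
Now let $\sigma=\sigma(i)$.
We have $\dZ(x_i,x_\sigma)=\ell_i+s_i$, and $\dZ(x_i,x_k)=\ell_i+s_i-(s_k-\ell_k)$ whenever $2\leq k<i$ and $\sigma(k)=\sigma$.
Using~(\ref{eq:far}) and the definition of $\theta_i^\sigma$, we obtain
\begin{equation}\label{eq:window}
a_i-E-\ell_i+\theta_{i-1}^\sigma\;\leq\; s_i\;\leq\;\ell_i+\theta_i^\sigma.
\end{equation}

Since there are $10N$ rounds, there is one during which $\theta_i^0+\theta_i^1$ grows by at most $\gamma$.
Let $\theta^0$ and $\theta^1$ be the values just before this round.
For a short index $i$ in the round, (\ref{eq:window}) gives
\[
-\tfrac32+3\gamma\;\leq\; s_i-n_ib_i-\theta^{\sigma(i)}\;\leq\;-1+\gamma.
\]
Thus, the numbers $s_i-n_ib_i$ for these indices lie in two intervals of length $\frac12-\frac2N$.
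They are multiples of $\frac1N$, so they take at most $N-2$ values.
But each of the $N$ consecutive blocks of the round has a short index, and $s_i-n_ib_i\in-\frac kN+\Z$ in the $k$-th block.
So, they take at least $N$ values, which is a contradiction.
\qed

\end{document}
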